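# The Price of Coverage: Optimal Certificates for Wasserstein Balls with a Learned Center

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein ball that contains the true distribution certifies an upper bound on the expected loss. With $n$ samples in dimension $d$, the usual ball overshoots by order $n^{-1/d}$. Decision-focused training may place the center elsewhere, and we determine what this freedom is worth. We consider bounded densities on the unit cube, Euclidean $W_p$ balls with $d\ge6$ and $d>2p$, and maxima of two affine functions whose kink crosses the cube. Over all data-driven centers and radii with prescribed coverage, the minimax overshoot has order $n^{-\kappa/d}$, and we find $\kappa$ in every case. For $p=1$, it is $1$ if the two slopes have different norms and $2$ otherwise. For $p\ge2$, it is $4/3$, and this upper bound extends to all convex Lipschitz losses. We then analyze the conformal calibration of Anonymous (2026) for mean–CVaR allocation, with uniform returns and $S$ observations per feature. No predictor achieves an overshoot of smaller order than $S^{-1/d}$ with $W_1$, or $S^{-4/(3d)}$ with $W_2$. Both rates are attained under suitable tuning. The second is attained by a deliberately biased predictor and missed by the true distribution.

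## 1 Introduction

Distributionally robust optimization (DRO) evaluates a decision by its worst expected loss over an ambiguity set. If the set contains the true law, this value is a certificate: it bounds the true expected loss from above. Distributionally robust decision-focused learning (DRDFL; Anonymous, 2026) obtains such certificates from a Wasserstein ball with a conformally calibrated radius. Its center is trained on the downstream task. Theorem 4.1 of that paper proves that the certificate is valid, but does not say how large it is.

A familiar argument suggests that nothing can be gained here. A law in dimension $d$ cannot be estimated in Wasserstein distance faster than $n^{-1/d}$. A covering ball therefore needs at least that radius, and the certificate appears to inherit it.

The last step assumes that the center estimates the law, which a center trained on the task need not do. Move the center a distance $t$ downhill for the loss, and enlarge the radius by about the same amount. The true law stays near the top of the ball, where the boundary is now flatter. For $W_2$, an estimation error $h$ then costs $h^2/t$ instead of $h$. A kink in the loss limits this effect: worst-case laws avoid a strip of width about $t$ around the kink, which costs $t^2$. Balancing the two terms gives $h^{4/3}$. We prove that this is achievable and that no other center does better.

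Our contributions are the following, under the assumptions of Section 2.

(i) **Minimax rates.** We determine the optimal certificate gap for every admissible Wasserstein order and every kinked two-piece loss, with no logarithmic slack (Theorem 3.1).

(ii) **Explicit balls.** One gradient step on each data point gives gap $O(n^{-4/(3d)})$ for $p\ge2$ and every convex Lipschitz loss (Proposition 3.1).

(iii) **Lower bounds for every center.** The bounds hold even when the expected loss is known in advance. They imply regret lower bounds for a go/no-go decision. For $W_2$, they force an optimal ball to be polynomially larger than coverage requires (Section 3.2).

(iv) **The limit of DRDFL.** On its mean–CVaR task with uniform returns, we find the best rate that any predictor can reach under its calibration (Theorem 4.1).

### 1.1 Related Work

**Covering balls.** Mohajerin Esfahani & Kuhn (2018) derive certificates from the convergence rates of Fournier & Guillin (2015). Those rates are minimax for estimating the law (Singh & Póczos, 2018). Guo (2026, Theorem 6.15) allows arbitrary learned centers and bounds the $W_1$ certificate gap by twice the Lipschitz constant times the radius. Zhou et al. (2026) correct a predicted center by a transport map to obtain a shrinking radius. We know of no earlier covering Wasserstein ball that beats $n^{-1/d}$ in our setting, and of no lower bound on the gap that allows arbitrary centers.

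**Loss-aware ambiguity sets.** The closest idea is due to Schuurmans & Patrinos (2023). They observe that a set can be enlarged without raising its worst-case cost, and they use half-spaces of distributions on a finite sample space. Our results measure how closely a Wasserstein ball can imitate such a half-space. Ohnemus et al. (2025) keep the center and learn the transport cost. Our shift reverses the first-order worst-case displacement described by Bartl et al. (2021).

**Certificates without coverage.** Blanchet et al. (2019) and Gao (2023) avoid the curse of dimensionality with balls that need not contain the true law. Our lower bounds do not apply to them. They quantify the cost of insisting on containment.

## 2 Problem Statement

Let $\mathcal C=[0,1]^d$, let $|\cdot|$ be the Euclidean norm, and write $Pf=\mathbb E_Pf$. For a center $Q$ on $\mathbb R^d$ with finite $p$th moment, define
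$$\mathcal U=\{P':W_p^p(P',Q)\le\rho\},\qquad V(\mathcal U)=\sup_{P'\in\mathcal U}P'f,\qquad G(\mathcal U,P)=V(\mathcal U)-Pf .$$
We call $R=\rho^{1/p}$ the radius, $V$ the certificate and $G$ the gap. As in DRDFL, members of the ball may be supported anywhere in $\mathbb R^d$.

Let $\mathcal P$ be the set of laws on $\mathcal C$ with density at most $2$. A *rule* maps $n$ independent draws from $P$ to a pair $(Q,\rho)$. It may be randomized and may depend on $f$. This includes every way of training and calibrating DRDFL when the feature is constant, with $n$ the total number of observations.

Fix $\tau\in(0,1)$. A rule is *valid* if $\mathbb P(P\in\mathcal U)\ge1-\tau$ for every $P\in\mathcal P$. The minimax gap is
$$\mathfrak G_n=\inf_{\text{valid rules}}\ \sup_{P\in\mathcal P}\ \mathbb E\,G(\mathcal U,P)_+ .$$

**Assumption 2.1** (in force throughout). We have $1\le p<\infty$, $d\ge6$ and $d>2p$.

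**Definition 2.1.** A loss is *kinked* if $f=\max\{\ell_1,\ell_2\}$, where $\ell_k(\xi)=a_k^\top\xi+b_k$, $a_1\ne a_2$, and the hyperplane $H=\{\ell_1=\ell_2\}$ meets the interior of $\mathcal C$. We order the pieces so that $|a_1|\le|a_2|=:L$.

At a fixed decision, every loss allowed by Assumption 2.1 of Anonymous (2026) is either kinked or affine on $\mathcal C$.

We write $\widehat P$ for the empirical law and $h=n^{-1/d}$. Positive constants $c,C$ may depend on $d,p,f,\tau$ and may change between lines. All statements are for sufficiently large $n$.

## 3 The Minimax Certificate Gap

**Theorem 3.1** (Price of coverage). *For every kinked loss, $c\,n^{-\kappa/d}\le\mathfrak G_n\le C\,n^{-\kappa/d}$, where $\kappa$ is as follows.*

| Order | Slopes | $\kappa$ |
|---|---|---|
| $p=1$ | $\lvert a_1\rvert<\lvert a_2\rvert$ | $1$ |
| $p=1$ | $\lvert a_1\rvert=\lvert a_2\rvert$ | $2$ |
| $1<p<2$ | $a_1=0$ | $2p/(p+1)$ |
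| $1<p<2$ | $a_1\ne0$ | $4/3$ |
| $p\ge2$ | any | $4/3$ |

*The upper bounds are attained by rules that cover every law on $\mathcal C$ with probability at least $1-\tau$.*

The theorem follows from Propositions 3.1–3.3. It shows that neither of the two orders used in DRDFL dominates the other. For mean–CVaR, whose slopes have different norms, $W_2$ has the better rate. For absolute deviation, $W_1$ does.

**Remark 3.1** (Centered balls). Any law with $n$ atoms is at $W_p$ distance at least $ch$ from every $P\in\mathcal P$, since balls of radius $ch$ around the atoms carry $P$-mass at most $1/2$. Let $a(\xi)$ be a subgradient of $f$ at $\xi$. Moving each atom a distance $R$ along $a$ shows that a ball centered at $\widehat P$ has $V\ge\widehat Pf+R\,\widehat P|a|$. For uniform $P$, valid centered balls therefore have gap at least of order $n^{-1/d}$ in every row of the table.

### 3.1 Upper bounds

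For $p>1$, put $q=p/(p-1)$ and $u_a=|a|^{q-2}a$, with $u_0=0$. Fix a measurable subgradient $a(\xi)$, taking values in $\{a_1,a_2\}$ when $f$ is kinked. Define the downhill step $T_t(\xi)=\xi-t\,u_{a(\xi)}$.

**Proposition 3.1** (Shifted ball). *Let $p>1$ and let $f$ be convex and $L$-Lipschitz on $\mathbb R^d$. Put $\nu=\min\{p,2\}$. If $f$ is kinked with $a_1\ne0$, put $\nu=2$ instead. There is a constant $C_1$ such that, for every $t\in[h,1]$, the ball with*
$$Q=(T_t)_\#\widehat P,\qquad \rho=t^p\big(\widehat P|a|^q+C_1(h/t)^\nu\big)$$
*covers every law on $\mathcal C$ with probability at least $1-\tau$. For $P\in\mathcal P$,*
$$\mathbb E\,G_+\le C\big(t^2+t(h/t)^\nu\big).$$
*In particular, $t=h^{\nu/(\nu+1)}$ gives $\mathbb E\,G_+\le Ch^{2\nu/(\nu+1)}$.*

For $p=2$, the rule replaces each data point $\xi_i$ by $\xi_i-t\,a(\xi_i)$ and uses $\rho=t^2\widehat P|a|^2+C_1h^2$. The center still has $n$ atoms, so the resulting DRO problem is no larger than the usual one.

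**Proposition 3.2** (Balls for $W_1$). *Let $p=1$ and let $f$ be kinked. Some rule covers every law on $\mathcal C$ with probability at least $1-\tau$ and has $\mathbb E\,G_+\le Ch$ on $\mathcal P$. If $|a_1|=|a_2|$, the bound improves to $Ch^2$, with a center supported on $H$.*

Both propositions are proved in Appendix B.

### 3.2 Lower bounds

**Proposition 3.3** (No center does better). *Let $f$ be kinked. There is a finite family $\mathcal P_n\subset\mathcal P$, on which $Pf$ takes a single value $v_n$, with the following property. For every rule, some $P\in\mathcal P_n$ satisfies*
$$\mathbb P\big(P\in\mathcal U\ \text{ and }\ G(\mathcal U,P)\le\gamma_n\big)\le2\exp(-c\,n^{1-1/d}),\qquad \gamma_n:=c\,n^{-\kappa/d}.$$
*For $p=2$, the same holds with $\gamma_n$ replaced by $c\,\Phi(R)$, where $R$ is the radius chosen by the rule and*
$$\Phi(R)=\min\{1,R^2\}+\frac{h^2}{R+h}.$$

The proof is in Appendix C. On the hard instance, a covering $W_2$ ball of radius $O(n^{-1/d})$ thus has gap at least of order $n^{-1/d}$. A gap of $O(n^{-4/(3d)})$ forces $R\asymp n^{-2/(3d)}$. When $a_1\ne0$, the shifted ball has $R\asymp t$, so Proposition 3.1 attains the whole curve $\Phi$ between radii of order $h$ and of order $1$.

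**Corollary 3.1** (Regret). *Consider the loss $z\,(f(\xi)-v_n-\gamma_n)$ with decision $z\in[0,1]$. For every valid rule, there is a $P\in\mathcal P_n$ under which the robust decision has regret $\gamma_n$ with probability at least $1-\tau-o(1)$.*

*Proof.* The optimal decision is $z=1$, with value $-\gamma_n$. The robust objective is $z(G-\gamma_n)$, which is uniquely minimized at $z=0$ when $G>\gamma_n$. Apply Proposition 3.3. ∎

Here $z=1$ is optimal throughout the family, so the regret comes entirely from the requirement that the ball cover the law.

Conversely, let $\hat z$ be the robust decision for any family of losses $f_z$. Coverage gives $Pf_{\hat z}\le\min_zV_z\le Pf_{z_0}+G_{z_0}$ for every $z_0$. On the coverage event, a ball designed for a candidate $z_0$ therefore loses at most its gap relative to that candidate.

## 4 The Limit of Conformal Decision-Focused Learning

We now allow features and use exactly the radius of Anonymous (2026, Theorems 3.1 and 3.2), with $p\in\{1,2\}$. Each of $N$ i.i.d. calibration features $x_i$ comes with $S$ independent draws from $P_\star(\cdot|x_i)$ and $M$ independent draws from a fixed predictor $P_\theta(\cdot|x_i)$. The score $s_i$ is the Sinkhorn divergence, with regularization $\epsilon$, between the two empirical laws. For $\eta\in(0,\tau)$,
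$$\rho_\theta=s_{(k_*)}+\tfrac\epsilon2\log(SM)+r^{(p)},\qquad k_*=\lceil(N+1)(1-\tau+\eta)\rceil,$$
$$r^{(1)}=\sqrt{\tfrac12\log(1/\eta)\,\big(D^2/S+\widehat D^2/M\big)},\qquad r^{(2)}=2D_{\rm uni}\,r^{(1)} .$$
Here $s_{(N+1)}=\infty$. The numbers $D$, $\widehat D$ and $D_{\rm uni}$ bound the diameters of the true support, the predicted support and their union.

The task is that paper's mean–CVaR problem. A decision is $z=(w,\vartheta)$, with $w$ in the probability simplex and $\vartheta\in\mathbb R$. The loss is
$$f_z(\xi)=-w^\top\xi+\beta\vartheta+\tfrac\beta\alpha(-w^\top\xi-\vartheta)_+,\qquad \alpha\in(0,1),\ \beta>0 .$$
At an independent test feature $x$, let $\mathcal U$ have center $P_\theta(\cdot|x)$ and parameter $\rho_\theta$. The excess of the certificate over the true optimum is
$$\mathcal E=\inf_z\sup_{P'\in\mathcal U}P'f_z-\min_zP_\star(\cdot|x)f_z .$$

**Theorem 4.1** (Best possible predictor). *Suppose that $P_\star(\cdot|x)\in\mathcal P$ for all $x$. Put $\kappa_1=1$ and $\kappa_2=4/3$.*

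*(a) If $P_\star(\cdot|x)$ is uniform for all $x$, then for every predictor with bounded support and all $N,M,\epsilon,\eta$,*
$$\mathbb P\big(\mathcal E\ge c\,S^{-\kappa_p/d}\big)\ge1-\tau-o(1)\qquad(S\to\infty).$$
*The constant and the $o(1)$ term depend only on $d,\alpha,\beta$.*

*(b) Suppose that $M\ge S$, $\epsilon\log(SM)\le S^{-2/d}$ and $(N+1)(\tau-\eta)\ge2$. Then some predictor, calibrated with diameter bounds independent of $S$, has $\mathbb E\,\mathcal E_+\le CS^{-\kappa_p/d}$, where $C$ depends on $d,\alpha,\beta,\tau,\eta$. For $p=1$ it is $P_\star$ itself. For $p=2$ it is $P_\star$ shifted downhill by order $S^{-2/(3d)}$.*

*(c) For $p=2$ and $P_\theta=P_\star$, we have $\mathcal E\ge c\,S^{-1/d}$ with probability at least $1-\tau$.*

The proof is in Appendix D. Part (a) allows unlimited calibration data and a predictor that knows $P_\star$. With $W_1$, training thus cannot improve on the rate of the true law. With $W_2$, it has a polynomial amount to gain by moving away from the true law.

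## 5 Conclusion

For kinked losses, requiring a Wasserstein ball to cover the true law costs exactly the order $n^{-\kappa/d}$. A learned center can raise the exponent, but cannot remove its dependence on the dimension.

These are rate statements with dimension-dependent constants, and we claim no gain at a particular sample size. Theorem 4.1(b) shows that a better predictor exists, not that gradient training finds it. Regret lower bounds are proved only for the decision in Corollary 3.1. Learned ground metrics and balls with support constraints are outside our results.

## A Duality and the Residual Cost

We use two published results.

**Duality** (Blanchet & Murthy, 2019, Theorem 1). For Lipschitz $f$,
$$V(\mathcal U)=\inf_{\lambda\ge0}\{\lambda\rho+Qf^\lambda\},\qquad f^\lambda(y)=\sup_\xi\{f(\xi)-\lambda|\xi-y|^p\}.\tag{1}$$
The cited theorem treats $\rho>0$. The case $\rho=0$ follows by letting $\lambda\to\infty$.

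**Empirical convergence** (Fournier & Guillin, 2015, Theorem 1). Let $\mu$ be a law on a bounded subset of $\mathbb R^{d'}$, with $s\ge1$ and $d'>2s$. Its empirical law satisfies
$$\mathbb E\,W_s^s(\mu,\widehat\mu_n)\le Cn^{-s/d'},\tag{2}$$
where $C$ depends only on $s$, $d'$ and the diameter.

Define the *residual cost*
$$g(\xi,y)=\lambda|\xi-y|^p+f^\lambda(y)-f(\xi)\ge0 .$$
For $p=1$ and kinked $f$, we have $f^\lambda=f$ if $\lambda\ge L$ and $f^\lambda=\infty$ otherwise. In that case we always take $\lambda=L$, and $V=Qf+L\rho$.

**Lemma A.1.** *Let $f$ be kinked, and fix a ball $\mathcal U$ and $\gamma>0$. There is a $\lambda>0$ such that every $P\in\mathcal U$ with $G(\mathcal U,P)\le\gamma$ satisfies*
$$\mathbb E\,g(\xi,y)+\lambda\big(\rho-W_p^p(P,Q)\big)\le2\gamma\tag{3}$$
*under an optimal coupling $(\xi,y)$ of $P$ and $Q$. Any two such laws $P,P'$ admit a coupling $(\xi,\xi',y)$ of $P,P',Q$ with*
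$$\mathbb E[g(\xi,y)+g(\xi',y)]\le4\gamma .\tag{4}$$

*Proof.* Choose $\lambda$ within $\gamma$ of the infimum in (1). It is positive because $f$ is unbounded above. The left side of (3) equals $\lambda\rho+Qf^\lambda-Pf$, which proves (3). Gluing the two couplings along $y$ gives (4). ∎

For $p>1$, write $\lambda=1/(pt^{p-1})$ with $t>0$, and define
$$\Psi_a(v)=\tfrac1p|u_a+v|^p-\tfrac1p|u_a|^p-a^\top v .$$
The gradient of $|\cdot|^p/p$ at $u_a$ is $a$. Hence $\Psi_a$ is convex, nonnegative, and zero only at $v=0$. We need three elementary facts.

- Uniformly over $|a|\le L$, we have $\Psi_a(v)\le C(|v|^2+|v|^p)$ for $p\ge2$, by Taylor's theorem. For $p<2$ we have $\Psi_a(v)\le C|v|^p$, because the gradient is $(p-1)$-Hölder.
- For fixed $a\ne0$, the function $\Psi_a$ is smooth near $0$ with positive definite Hessian. Thus $\Psi_a(v)\ge c\min\{|v|^2,|v|\}$ by convexity. If $p<2$, also $\Psi_a(v)\le C|v|^2$.
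- For $a=0$, we have $\Psi_0(v)=|v|^p/p$.

If $y=\xi'-tu_a$, the definition of $\Psi_a$ gives
$$\lambda|\xi-y|^p=\tfrac tp|a|^q+a^\top(\xi-\xi')+t\,\Psi_a\Big(\frac{\xi-\xi'}t\Big).\tag{5}$$
For kinked $f$, write $u_k=u_{a_k}$. Applying (5) to each piece with $\xi'=y+tu_k$ yields
$$g(\xi,y)=\max_{k=1,2}\Big\{t\,\Psi_{a_k}\Big(\frac{\xi-y}t-u_k\Big)-\big(f(\xi)-\ell_k(\xi)\big)\Big\}.\tag{6}$$

## B Proofs of the Upper Bounds

### B.1 Proof of Proposition 3.1

Put $\Gamma_t(\xi)=g(\xi,T_t\xi)$. For any law $\mu$ on $\mathcal C$, this definition gives
$$\big((T_t)_\#\mu\big)f^\lambda=\mu f+\mu\Gamma_t-\tfrac tp\,\mu|a|^q .\tag{7}$$

**Lemma B.1.** *For $p>1$, convex $L$-Lipschitz $f$ and every $t>0$, we have $\int_{\mathcal C}\Gamma_t\le C(d,p,L)\,t^2$.*

*Proof.* Fix $\xi'$ and let $a=a(\xi')$. The function $B(v)=f(\xi'+v)-f(\xi')-a^\top v$ is convex and satisfies $0\le B(v)\le2L|v|$. By (5),
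$$g(\xi'+v,T_t\xi')=\Gamma_t(\xi')+t\Psi_a(v/t)-B(v).$$
The infimum of the left side over $v$ is zero, by the definition of $f^\lambda$. Therefore $\Gamma_t(\xi')=\sup_v\{B(v)-t\Psi_a(v/t)\}$.

There is a $C_0(p,L)$ such that $\Psi_a(v)\ge2L|v|$ for $|v|\ge C_0$. Hence $\Gamma_t(\xi')\le\max_{|v|\le C_0t}B(v)$. This ball lies in the convex hull of the points $\pm\varrho e_i$, where $\varrho=\sqrt d\,C_0t$. So
$$\Gamma_t(\xi')\le\sum_{i=1}^d\big[f(\xi'+\varrho e_i)+f(\xi'-\varrho e_i)-2f(\xi')\big].$$
For a convex $L$-Lipschitz function $\varphi$ on $\mathbb R$, the nonnegative second difference with step $\varrho$ integrates to $\varrho^2(\varphi'(\infty)-\varphi'(-\infty))\le2L\varrho^2$. Apply this along each coordinate line. ∎

**Step 1: coverage.** Let $P$ be any law on $\mathcal C$. Let $\pi$ be an optimal coupling of $\xi\sim P$ and $\xi'\sim\widehat P$ for $W_{\max\{p,2\}}$. Convexity gives $a(\xi')^\top(\xi-\xi')\le f(\xi)-f(\xi')$. By (5),
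$$\lambda W_p^p(P,Q)\le\tfrac tp\widehat P|a|^q+(Pf-\widehat Pf)+\mathbb E_\pi\,t\Psi_{a(\xi')}\Big(\frac{\xi-\xi'}t\Big).\tag{8}$$
By (2), Jensen's inequality and the upper bounds on $\Psi_a$, the last term has expectation at most $Ct(h/t)^\nu$. Moreover,
$$\mathbb E|Pf-\widehat Pf|\le Cn^{-1/2}\le Ch^2\le Ct(h/t)^\nu .$$
For large $C_1$, Markov's inequality shows that the right side of (8) is at most $\lambda\rho$ with probability at least $1-\tau$.

**Step 2: the gap.** By (1) and (7),
$$V\le\lambda\rho+Qf^\lambda=\widehat Pf+\widehat P\Gamma_t+\tfrac{C_1}p\,t(h/t)^\nu .$$
For $P\in\mathcal P$, Lemma B.1 gives $\mathbb E\,\widehat P\Gamma_t\le Ct^2$. ∎

### B.2 Proof of Proposition 3.2

For the first claim, take $Q=\widehat P$ and $\rho=C_1h$, and use (2) with $V=\widehat Pf+L\rho$. Now suppose that $|a_1|=|a_2|=L$.

**Step 1: projection onto the kink.** If piece $k$ is active at $\xi$, put $e=a_k/L$ and
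$$\phi(\xi)=\frac{L\,|\ell_1(\xi)-\ell_2(\xi)|}{L^2-a_1^\top a_2},\qquad \Pi\xi=\xi-\phi(\xi)e .$$
Then $\Pi\xi\in H$ and $f(\xi)=f(\Pi\xi)+L\phi(\xi)$. For $y\in H$ and $v=\Pi\xi-y$,
$$g(\xi,y)=L\big(|\phi e+v|-\phi-e^\top v\big)\le L\min\Big\{2|v|,\ \frac{|v|^2}{2\phi}\Big\}.\tag{9}$$
Take $Q=\Pi_\#\widehat P$. Every coupling of $P$ and $Q$ satisfies
$$L\,W_1(P,Q)\le L\,\widehat P\phi+(Pf-\widehat Pf)+\mathbb E\,g(\xi,y).\tag{10}$$

**Step 2: a layered coupling.** Partition $\mathcal C$ into $A_0=\{\phi\le h\}$ and the $O(\log n)$ layers $A_j=\{2^{j-1}h<\phi\le2^jh\}$. Let $n_j$ count the observations in $A_j$.

In each layer, transport mass $\min\{P(A_j),n_j/n\}$ by coupling the projected conditional laws optimally for $W_2$. These laws live on a bounded subset of $H$, whose dimension $d-1$ exceeds $4$. By (2) and (9), the expected total cost, given the counts, is at most $C\,\Xi$, where
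$$\Xi=\frac{n_0^{1-1/(d-1)}}n+\sum_{j\ge1}\frac{n_j^{1-2/(d-1)}}{n\,2^jh}.$$
The remaining mass is transported at bounded cost per unit. Its expectation is at most $\sum_j\sqrt{P(A_j)/n}\le C\sqrt{\log n/n}\le Ch^2$.

**Step 3: coverage and gap.** Set $\rho=\widehat P\phi+C_1(\Xi+h^2)$. For large $C_1$, coverage of every law on $\mathcal C$ follows from (10) and Markov's inequality, applied conditionally on the counts for the layered cost. The certificate is $V=\widehat Pf+LC_1(\Xi+h^2)$.

If $P\in\mathcal P$, then $P(A_j)\le C2^jh$. Since $nh=h^{-(d-1)}$, Jensen's inequality gives
$$\mathbb E\,\Xi\le Ch^2+C\sum_{j\ge1}2^{-2j/(d-1)}h^2\le Ch^2 .\qquad∎$$

## C Proof of the Lower Bound

Call rows 1, 3, 4 and 5 of the table the *bulk cases*. Put $\nu=p$ in rows 1 and 3, and $\nu=2$ in rows 4 and 5. Then $\kappa=2\nu/(\nu+1)$.

In a bulk case, let $k=1$ if $\nu<2$ and $k=2$ otherwise, and let $k'$ be the other index. Fix a closed ball $B_0$ with center $\xi_0$ and radius $r$, such that the concentric closed ball of radius $2r$ lies in $\mathcal C\cap\{\ell_k>\ell_{k'}\}$.

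### C.1 Two laws cannot both be near the top of a ball

We first record an inequality for $p=1$. Suppose that $\ell\le f$ is affine with slope of norm $L-\varsigma$, where $\varsigma>0$. With $\zeta=f(\xi)-\ell(\xi)$,
$$g(\xi,y)\ge\varsigma|\xi-y|-\zeta,\qquad g(\xi,y)+g(\xi',y)\ge\frac\varsigma{2L}\,g(\xi',\xi)-\zeta .\tag{11}$$
The first inequality follows from $f(y)\ge\ell(y)$. The second follows from the first and $g(\xi',\xi)\le g(\xi',y)+2L|\xi-y|$.

**Lemma C.1.** *In the bulk cases there are $c,t_0>0$ such that, for all $\xi\in B_0$, $\xi'\in\mathcal C$, $y\in\mathbb R^d$ and $t\le t_0$,*
$$g(\xi,y)+g(\xi',y)\ge c\min\big\{|\xi-\xi'|,\ t^{1-\nu}|\xi-\xi'|^\nu\big\}.$$
*For $p=1$, the parameter $t$ plays no role.*

*Proof.* For $p=1$, use (11) with $\ell=\ell_1$ and $\zeta=0$. It suffices to show that $g(\xi',\xi)\ge c|\xi-\xi'|$. If piece 1 is active at $\xi'$, this is the first inequality of (11). Otherwise,
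$$g(\xi',\xi)\ge\ell_1(\xi)-\ell_2(\xi)\ge c\ge c|\xi-\xi'|/\sqrt d .$$

For $p>1$, let $j$ be active at $\xi'$. Put $v=(\xi-y)/t-u_k$ and $v'=(\xi'-y)/t-u_j$. By (6), the sum is at least $t\Psi_{a_k}(v)+t\Psi_{a_j}(v')$.

If $j=k$, one of $|v|,|v'|$ is at least $|\xi-\xi'|/(2t)$. Our choice of $k$ gives $\Psi_{a_k}(v)\ge c\min\{|v|,|v|^\nu\}$, which proves the claim.

If $j\ne k$, then $|\xi-\xi'|\ge r$. For small $t_0$, we have $|v-v'|\ge r/t-|u_1-u_2|\ge r/(2t)\ge2$. Both functions $\Psi_{a_1},\Psi_{a_2}$ are at least $c|\cdot|$ outside the unit ball. The sum is therefore at least $cr$, which suffices because $|\xi-\xi'|\le\sqrt d$. ∎

**Lemma C.2.** *Consider a bulk case, fix $c_1>0$, and let $h$ be small. Suppose that laws $P,P'$ on $\mathcal C$ satisfy*

*(A) $P\{\xi\in B_0:\operatorname{dist}(\xi,\operatorname{supp}P')\ge c_1h\}\ge c_1$;*

*(B) $P\{|\ell_1-\ell_2|\le s\}\ge c_1s$ for all $s\in[h,1]$.*

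*If a ball contains both laws with gaps at most $\gamma>0$, then $\gamma\ge ch^\kappa$. If $p=2$, then also $\gamma\ge c\,\Phi(R)$.*

*Proof.* We may assume that $\gamma$ is smaller than a suitable constant. Take $\lambda$ from Lemma A.1. For $p=1$, (4), (A) and Lemma C.1 give $\gamma\ge ch$. Now let $p>1$.

**Step 1: the kink bounds $t$.** Put $b_0=\min_v\max_j\Psi_{a_j}(v-u_j)$. This is positive, because the two functions are continuous and coercive and have different zeros. By (6),
$$g(\xi,y)\ge b_0t-|\ell_1(\xi)-\ell_2(\xi)| .$$
Let $s=\min\{1,b_0t/2\}$. If $s\ge h$, then (3) and (B) give $2\gamma\ge c_1s^2$. In either case,
$$t\le C(h+\sqrt\gamma)\le t_0 .\tag{12}$$

**Step 2: separation bounds $\gamma$.** By (4), (A) and Lemma C.1,
$$\gamma\ge c\min\{h,\ h^\nu t^{1-\nu}\}.\tag{13}$$
If $\sqrt\gamma\le h$, then (12) and (13) give $\gamma\ge ch$. Otherwise they give $\gamma\ge c\min\{h,h^\nu\gamma^{(1-\nu)/2}\}$. Both conclusions imply $\gamma\ge ch^{2\nu/(\nu+1)}$.

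**Step 3: the radius when $p=2$.** Here (6) gives $g(\xi,y)\ge|\xi-y-ta(\xi)|^2/(2t)$. Put $\sigma=(P|a|^2)^{1/2}$. Piece 2 is active on $B_0$, so $\sqrt{c_1}L\le\sigma\le L$.

By (3), both $|W_2(P,Q)-t\sigma|$ and $R-W_2(P,Q)$ are at most $2\sqrt{t\gamma}$. Hence
$$|R-t\sigma|\le4\sqrt{t\gamma}\le t\sigma/2+8\gamma/\sigma .$$
It follows that $R\le C(t+\gamma)$ and $t\le C(R+\gamma)$. The first bound, with (12) and $\gamma\ge ch^{4/3}$, gives $R^2\le C\gamma$. The second, with (13), gives $\gamma\ge c\min\{h,h^2/(R+\gamma)\}$, and hence $\gamma\ge ch^2/(R+h)$. ∎

For $p\in\{1,2\}$, the ball $B_0$ and the constants in both lemmas can be kept fixed under small changes of $(a_j,b_j)$. Indeed, the proofs depend on the loss only through positive continuous quantities: $L$, $\min_{B_0}(\ell_k-\ell_{k'})$, and either $L-|a_1|$ or $|a_1-a_2|$.

### C.2 Proof of Proposition 3.3

We use a hypercube construction of Assouad type.

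**Step 1: the background.** In the bulk cases, put $K=\mathcal C\setminus B_0$.

In the remaining case, $p=1$ and $|a_1|=|a_2|$, choose $\xi_0\in H$ in the interior of $\mathcal C$. If $g(\xi',\xi_0)=0$, then $\xi'-\xi_0$ is a multiple of $a_1$ or $a_2$, so such points form a null set. Choose $\iota>0$ so that $K=\{\xi'\in\mathcal C:g(\xi',\xi_0)\ge\iota\}$ has volume at least $1/2$. Choose $r\le\iota/(4L)$ so that the ball $B_0$ of radius $r$ around $\xi_0$ lies in $\mathcal C$.

In all cases, $K$ is disjoint from $B_0$ and has volume at least $1/2$.

**Step 2: the family.** Fix an orthonormal frame whose first vector is orthogonal to $a_1$ and $a_2$, and whose last vector is normal to $H$. In this frame, take the lattice $\xi_0+\Lambda h\mathbb Z^d$ in the bulk cases and $\xi_0+\Lambda h(\mathbb Z^{d-1}\times\{0\})$ otherwise. The constant $\Lambda\ge2$ is fixed in Step 3.

Center an aligned cube of side $h/2$ at each lattice point, and pair consecutive cubes along the first direction. Keep the $m$ pairs $(A_{i,0},A_{i,1})$ that lie within distance $r/2$ of $\xi_0$. Distinct cubes are at least $\Lambda h/2$ apart. We have $m\asymp h^{-d}$ in the bulk cases and $m\asymp h^{-(d-1)}$ otherwise.

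With $\mu=(h/2)^d$, define
$$P_\omega=(1-m\mu)\operatorname{Unif}(K)+\mu\sum_{i=1}^m\operatorname{Unif}(A_{i,\omega_i}),\qquad\omega\in\{0,1\}^m .$$
The density is $1$ on the selected cubes and lies in $[1/2,2]$ on $K$, so $P_\omega\in\mathcal P$. The loss is invariant along the first direction, so $P_\omega f$ does not depend on $\omega$.

**Step 3: well-certified laws are close.** Suppose that $\omega$ and $\omega'$ differ in at least $m/8$ coordinates. Suppose also that a ball contains $P_\omega$ and $P_{\omega'}$ with gaps at most $\gamma$.

In the bulk cases, (A) holds because the cubes on which the laws differ carry mass at least $m\mu/8\ge c$. Condition (B) holds because $K$ contains a neighborhood of a point of $H$. Lemma C.2 gives $\gamma\ge ch^\kappa$, and also $\gamma\ge c\Phi(R)$ if $p=2$.

In the remaining case, apply (11) with $\ell=(\ell_1+\ell_2)/2$. Its slope has norm less than $L$, and $\zeta\le Lh$ on the cubes. Let $\xi$ lie in a cube.

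- If $\xi'$ lies in another cube, then $g(\xi',\xi)\ge\varsigma\Lambda h/2-Lh$.
- If $\xi'\in K$, then $g(\xi',\xi)\ge\iota-2Lr\ge\iota/2$.

For a large constant $\Lambda$ and large $n$, (11) gives $g(\xi,y)+g(\xi',y)\ge h$ in both situations. Then (4) yields $4\gamma\ge h\,m\mu/8\ge ch^2$.

Now take $\gamma$ to be the threshold in the proposition, with a sufficiently small constant. For every ball, the set
$$\Omega(\mathcal U)=\{\omega:P_\omega\in\mathcal U,\ G(\mathcal U,P_\omega)\le\gamma\}$$
has Hamming diameter less than $m/8$.

**Step 4: the data do not locate $\omega$.** Draw $\omega$ uniformly. The number of observations in the cubes is binomial with mean $nm\mu\le m/4$. By the Chernoff bound, at least $m/2$ pairs contain no observation, except with probability $e^{-m/12}$.

Given the data and the rule's randomness, the bits of these pairs are independent and uniform, while $\Omega(\mathcal U)$ is fixed. By Hoeffding's inequality, $\omega$ lies within Hamming distance $m/8$ of any given point with probability at most $e^{-m/16}$. Therefore
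$$\mathbb P\big(\omega\in\Omega(\mathcal U)\big)\le2e^{-m/16}.$$
Some fixed $\omega$ satisfies the same bound, and $m\ge cn^{1-1/d}$. ∎

## D Proof of Theorem 4.1

Put $h=S^{-1/d}$. We use equations (26) and (36) of Anonymous (2026): for empirical laws on $S$ and $M$ points, the Sinkhorn score differs from $W_p^p$ by at most $\frac\epsilon2\log(SM)$.

### D.1 The ball also covers an empirical law

Let $\widehat P$ be the empirical law of $S$ fresh draws from $P=P_\star(\cdot|x)$ at the test feature. We claim that
$$\mathbb P(\widehat P\in\mathcal U)\ge1-\tau .\tag{14}$$

Let $\widehat Q$ be the empirical law of $M$ fresh draws from $Q=P_\theta(\cdot|x)$. By exchangeability, the resulting test score is at most $s_{(k_*)}$ with probability at least $1-\tau+\eta$.

Given $x$ and $\widehat P$, convexity gives $W_p^p(\widehat P,Q)\le\mathbb E\,W_p^p(\widehat P,\widehat Q)$. Changing one generated point changes $W_p^p(\widehat P,\widehat Q)$ by at most $\widehat D/M$ for $p=1$, and by at most $2D_{\rm uni}\widehat D/M$ for $p=2$. McDiarmid's inequality then gives $W_p^p(\widehat P,Q)\le W_p^p(\widehat P,\widehat Q)+r^{(p)}$ with probability at least $1-\eta$. A union bound proves (14). This is the coverage argument of Anonymous (2026), with one of the two measures held fixed.

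### D.2 Part (a)

**Step 1: a compact set of decisions.** Let $P$ be uniform and put $J=\min_zPf_z$. The map $z\mapsto Pf_z$ is convex and continuous, with compact sublevel sets. At each minimizer, $\vartheta$ is a $(1-\alpha)$-quantile of $-w^\top\xi$, so $-1<\vartheta<0$.

For a small $\delta>0$, the same strict bounds hold throughout $Z=\{z:Pf_z\le J+\delta\}$. Every $f_z$ with $z\in Z$ is then kinked, with slopes $-w$ and $-(1+\beta/\alpha)w$. By compactness and the observation after Lemma C.2, that lemma applies throughout $Z$, with common constants and finitely many balls $B_0$.

**Step 2: typical pairs.** Let $\widehat P$ and $\widehat P'$ be independent empirical laws of $S$ uniform draws. For small $c_1$, the following three properties hold together except with probability $\delta_S\to0$.

- Condition (A) holds for each $B_0$. The $c_1h$-neighborhood of $\operatorname{supp}\widehat P'$ has volume at most $(2c_1)^d$, so this follows from Hoeffding's inequality given $\widehat P'$.
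- Condition (B) holds for $\widehat P$ and all $z\in Z$. Slabs form a VC class, so their empirical probabilities have uniform error $O_{\mathbb P}(S^{-1/2})$, and $S^{-1/2}=o(h)$.
- Both empirical means of $f_z$ are within $h^2$ of $Pf_z$, uniformly on $Z$. A Lipschitz family with a bounded finite-dimensional parameter has uniform error $O_{\mathbb P}(S^{-1/2})$ (van der Vaart, 1998, Example 19.7), and $S^{-1/2}=o(h^2)$.

**Step 3: conclusion.** For a fixed ball, let $\pi(\mathcal U)$ be the probability that it contains $\widehat P$. By (14), $\pi(\mathcal U)>\sqrt{\delta_S}$ with probability at least $1-\tau-\sqrt{\delta_S}$. Any such ball contains a pair $\widehat P,\widehat P'$ with all three properties.

Write $V_z$ for its certificate at $z$. For $z\in Z$, apply Lemma C.2 with $\gamma=(V_z-Pf_z)_++h^2$. Since $\kappa_p<2$, it gives $V_z\ge J+ch^{\kappa_p}$ for large $S$.

For $z\notin Z$, join $z$ to a minimizer $z^*$, and choose $z'$ on this segment with $Pf_{z'}=J+\delta$. For large $S$ we have $\widehat Pf_{z'}>\widehat Pf_{z^*}$. Convexity then gives
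$$V_z\ge\widehat Pf_z\ge\widehat Pf_{z'}\ge J+\delta-h^2 .$$
Together, the two cases give $\mathcal E\ge ch^{\kappa_p}$. ∎

### D.3 Parts (b) and (c)

For any real $b$,
$$s_{(k_*)}\le b+\frac{\sum_i(s_i-b)_+}{N-k_*+1},\qquad N-k_*+1\ge\frac{N(\tau-\eta)}2 .\tag{15}$$
Under the assumptions of (b), the two corrections in $\rho_\theta$ are $O(h^2)$.

For $p=1$, take $P_\theta=P_\star$. Then (2) and (15) give $\mathbb E\rho_\theta\le Ch$, and $\mathcal E\le(1+\beta/\alpha)\rho_\theta$.

For $p=2$, choose a measurable optimal decision $z^*(x)$. Let $f=f_{z^*(x)}$, $P=P_\star(\cdot|x)$ and $\sigma(x)=(P|a|^2)^{1/2}$. Then $d^{-1/2}\le\sigma(x)\le1+\beta/\alpha$. Define
$$R_0=h^{2/3},\qquad t=R_0/\sigma(x),\qquad P_\theta(\cdot|x)=(T_t)_\#P .$$
Its support stays within a bounded distance of $\mathcal C$.

The generated empirical law is $(T_t)_\#\widehat P'$, where $\widehat P'$ is the empirical law of $M$ draws from $P$. As in (8),
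$$W_2^2\big(\widehat P,(T_t)_\#\widehat P'\big)\le t^2\widehat P'|a|^2+2t(\widehat Pf-\widehat P'f)+W_2^2(\widehat P,\widehat P').$$
The first term has mean $R_0^2$. Its fluctuation and the second term are $O(S^{-1/2})$ in $L^1$. The third term has mean $O(h^2)$ by (2).

Thus $\mathbb E(s_i-R_0^2)_+\le Ch^2$, and (15) gives $\mathbb E(\rho_\theta-R_0^2)_+\le Ch^2$. At the test feature, (1) and (7) give
$$\mathcal E\le\frac{\rho_\theta-R_0^2}{2t}+P\Gamma_t .$$
By Lemma B.1, $\mathbb E\,\mathcal E_+\le C(h^2/R_0+R_0^2)\le Ch^{4/3}$. This proves (b).

For (c), let $P_\theta=P_\star$. On the event in (14), Remark 3.1 gives $\rho_\theta\ge W_2^2(\widehat P,P)\ge ch^2$. For every decision, translating $P$ by $-\sqrt{\rho_\theta}\,w/|w|$ stays in the ball and raises the loss by at least $\sqrt{\rho_\theta}\,|w|\ge\sqrt{\rho_\theta/d}$. Hence $\mathcal E\ge ch$. ∎
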